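# The Logging Overhead in the Age of Information: Sharp Bounds for Non-Preemptive LCFS Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that has to log every update cannot discard overtaken packets. This paper determines how much this requirement can change the mean age of information (AoI) under non-preemptive last-come first-served (LCFS) service. We assume stationary ergodic arrivals of rate $\lambda$, i.i.d. service times $H$ independent of the arrivals, finite second moments, and traffic intensity $\rho<1$. We prove that the logging overhead, the mean AoI without discarding minus that with discarding, lies between $-\lambda(\mathrm E[H])^2$ and $\lambda\mathrm E[H^2]$. The overhead can be negative, but discarding multiplies the mean AoI by less than $(5+c^2)/(3+c^2)\le 5/3$, where $c$ is the coefficient of variation of $H$. Queues with renewal arrivals approach the two additive bounds for every $\rho$ and $c$, and the multiplicative bound for every $c$. We also show that the overhead can be negative under periodic sampling, and that it is non-negative if $H$ has increasing mean residual life.

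## 1 Introduction

We consider a sensor that sends time-stamped packets to a monitor through a single server. The age of information (AoI) at time $t$ is $t$ minus the largest time-stamp delivered so far. When services cannot be interrupted, it is natural to select the newest waiting packet whenever the server becomes free. Inoue, Masuyama, Takine, and Tanaka [1] distinguish two such disciplines, and we retain their labels:

- **(C)** Non-preemptive LCFS with discarding, where an arrival replaces the waiting packet, if there is one.
- **(D)** Non-preemptive LCFS without discarding, where overtaken packets are served later, for example to complete a log.

Let $A^{\mathrm C}$ and $A^{\mathrm D}$ denote the stationary AoI under these disciplines. Following the terminology of [1], we call
$$\Delta:=\mathrm E[A^{\mathrm D}]-\mathrm E[A^{\mathrm C}]$$
the *logging overhead*. In [1], $\Delta$ is computed for the M/GI/1 and GI/M/1 queues and shown to be non-negative there. Liu et al. [2] prove the stochastic ordering $A^{\mathrm C}\le_{\rm st}A^{\mathrm D}$ for general arrivals and exponential service times. For Poisson arrivals, Kesidis et al. [3] conjecture that waiting rooms of size greater than one make the AoI stochastically larger.

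A packet served out of date does not update the monitor, so the advantage of discarding is usually regarded as intuitively clear (see, e.g., [1, 4]). The following example shows that the intuition can fail.

**Example 1.** Let all service times equal 1. Packets arrive at times $0,\ \varepsilon,\ 2\varepsilon,\ 3-2\varepsilon$, and $k-\varepsilon$ ($k=3,\dots,n$), and this pattern repeats with period $n+3$. Under (D), services begin at $0,1,\dots,n+1$, so the packet arriving at $k-\varepsilon$ waits $\varepsilon$. Under (C), the second packet is discarded, and the server is idle from time $2$ to $3-2\varepsilon$. The packet arriving at $k-\varepsilon$ then waits $1-\varepsilon$. As $\varepsilon\to0$ and $n\to\infty$, we have $\mathrm E[A^{\mathrm D}]\to3/2$ and $\mathrm E[A^{\mathrm C}]\to5/2$.

Here the obsolete packet delays the server to a favorable phase. This effect is related to the known benefit of deliberate waiting [5], and that benefit can be large when service times are highly variable. We therefore ask: *which values can the logging overhead take?*

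The closest earlier result that we know is due to Bedewy et al. [6]. They show that non-preemptive LCFS is within $\mathrm E[H]$ of the optimal mean AoI when service times are new-better-than-used. Our bounds place no condition on the shape of the service time distribution.

This paper has two aims. The first is to bound $\Delta$ in the general G/GI/1 queue, where "G" allows dependent interarrival times and "GI" means i.i.d. The second is to show that the bounds are optimal already for renewal arrivals, and to identify service times for which $\Delta\ge0$. Table 1 lists the results.

**Table 1.** Results on the logging overhead under Assumption 2, with $c=\mathrm{Cv}[H]$.

| Model | Result | Reference |
|---|---|---|
| M/GI/1, GI/M/1 | $\Delta\ge0$ | [1] |
| G/M/1 | $A^{\mathrm C}\le_{\rm st}A^{\mathrm D}$ | [2] |
| G/GI/1 | $-\lambda(\mathrm E[H])^2\le\Delta\le\lambda\mathrm E[H^2]$ | Theorem 6 |
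| G/GI/1 | $\mathrm E[A^{\mathrm C}]/\mathrm E[A^{\mathrm D}]<(5+c^2)/(3+c^2)$ | Corollary 7 |
| G/GI/1, IMRL service | $\Delta\ge0$ | Theorem 8 |
| G/GI/1, DFR service | $A^{\mathrm C}\le_{\rm st}A^{\mathrm D}$ | Theorem 8 |
| GI/GI/1 | the three general bounds are sharp | Theorem 9 |
| D/GI/1 | $\sup \mathrm E[A^{\mathrm C}]/\mathrm E[A^{\mathrm D}]\ge4/3$ | Theorem 10 |

Section 2 derives the general bounds. Its main step is an interchange of the service times of a discarded packet and a retained packet. Section 3 treats special classes of queues, and Section 4 concludes the paper. The longer calculations are in the appendices.

## 2 Bounds on the Overhead in a General Setting

### 2.1 The model and a formula for the AoI

Packet $n\in\mathbb Z$ arrives at time $\alpha_n$, which is also its time-stamp, and has service time $H_n$. Let $G_n=\alpha_n-\alpha_{n-1}$ and $\lambda=1/\mathrm E[G]$. We call $(\alpha_{n-1},\alpha_n)$ the $n$th *gap*. A packet arriving at a service completion counts as present when the next packet is selected. The following is assumed throughout.

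**Assumption 2.**

(i) $\{G_n\}$ is positive, stationary, and ergodic, and $\mathrm E[G^2]<\infty$.

(ii) $\{H_n\}$ is positive, i.i.d., and independent of $\{G_n\}$, and $\mathrm E[H^2]<\infty$.

(iii) $\rho:=\lambda\mathrm E[H]<1$.

A packet is called *kept* if (C) serves it, and *dropped* otherwise. We introduce an auxiliary preemptive system:

- **(P)** Kept packets are served exactly as in (C). Whenever the server of (C) is idle, the oldest unfinished dropped packet, if any, is served on a preemptive-resume basis.

System (P) is work-conserving, so it has the same workload as (D). In particular, (C) is busy only when (D) is busy.

Let $V_n$ denote the stationary workload of (D) just before $\alpha_n$. Since $\rho<1$, we have $V_n=0$ for infinitely many positive and negative $n$ [7, Chapter 2]. We obtain the stationary systems by starting them empty at these instants. A system started empty at any arrival agrees with its stationary version from the next such instant onward.

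Let $N=\min\{n\ge1:V_n=0\}$ and $\mathrm E_0[\,\cdot\,]=\mathrm E[\,\cdot\mid V_0=0]$. Kac's cycle formula [7] states that $\mathrm E_0[N]<\infty$ and that, for any non-negative sequence $\{\xi_n\}$ jointly stationary with the input,
$$\mathrm E_0\Bigl[\sum_{n=1}^N\xi_n\Bigr]=\mathrm E_0[N]\,\mathrm E[\xi_0].\tag{1}$$
Under $\mathrm E_0$, the variables $H_0,H_1,\dots$ remain i.i.d. and independent of the arrivals.

We will repeatedly use the following fact about (C), (D), and (P), started empty.

**(F)** Which packet is begun next, and when, is determined by the arrival times and the service times of the packets already begun. Hence the service times, listed in the order in which they begin, are i.i.d. and independent of the arrivals.

For $\pi\in\{\mathrm C,\mathrm D\}$, let $R^\pi_n$ denote the remaining time at $\alpha_n$ of the service begun strictly before $\alpha_n$, with $R_n^\pi=0$ if there is none. Let $\lambda^\pi$ denote the rate of served packets, so that $\lambda^{\mathrm C}\le\lambda^{\mathrm D}=\lambda$.

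**Lemma 3.** *For $\pi\in\{\mathrm C,\mathrm D\}$ and measurable $f\ge0$,*
$$\mathrm E[f(A^\pi)]=\lambda\,\mathrm E\Bigl[\int_0^{G_0}f(u+R_0^\pi+H)\,du\Bigr],$$
*where $H$ is independent of the arrivals and $R^\pi_0$. In particular,*
$$\mathrm E[A^\pi]=\mathrm E[H]+\frac{\mathrm E[G^2]}{2\mathrm E[G]}+\lambda\mathrm E[G_0R_0^\pi].\tag{2}$$

*Proof.* The AoI at time $t+x$ is at least $x$ if and only if no packet arriving after $t$ has been delivered by $t+x$. In the time-stationary system, $A^\pi$ is therefore distributed as the time from $t$ to the first such delivery. If $t\in[\alpha_{n-1},\alpha_n)$, that delivery ends the service that begins at $\alpha_n+R_n^\pi$. The lemma follows from (F) and the Palm inversion formula [7, Chapter 1]. ∎

We next express the last term of (2) as a sum over services. Let $B(t)=t-\max\{\alpha_n:\alpha_n\le t\}$. A service occupying $[s,s+h)$ contributes to $\sum_nG_nR^\pi_n$ the amount
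$$\kappa(s,h):=\sum_{n:\,s<\alpha_n<s+h}G_n(s+h-\alpha_n)=hB(s)+\frac{h^2}{2}-\int_s^{s+h}B(t)\,dt.\tag{3}$$
The second equality is obtained by integrating $\sum_{n:\,s<\alpha_n\le t}G_n=B(s)+(t-s)-B(t)$ over $t\in[s,s+h)$.

### 2.2 An upper bound on the mean AoI

We need a truncated form of the inequality underlying Lorden's bound on the overshoot of a renewal process [8]. Its proof is given in Appendix A.

**Lemma 4.** *Let $S_k$ be the sum of $k$ independent copies of $H$. For $z>0$ and an integer $Q\ge0$, let $\nu=\min(Q,\min\{k:S_k\ge z\})$. Then*
$$\mathrm E[S_\nu(S_\nu-z)^+]\le \mathrm E[H^2]\,\mathrm E[\nu].$$

**Theorem 5.** *In the G/GI/1 queue, for $\pi\in\{\mathrm C,\mathrm D\}$,*
$$0\le \mathrm E[A^\pi]-\mathrm E[H]-\frac{\mathrm E[G^2]}{2\mathrm E[G]}\le\lambda^\pi\mathrm E[H^2].$$

*Proof.* The first inequality is immediate from (2). For the second, start the system empty at $\alpha_0$ and omit the superscript $\pi$.

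Let $W_n$ be the remaining service time just after $\alpha_{n-1}$. It equals $R_{n-1}$ if $R_{n-1}>0$, and it is a new service time otherwise. Thus
$$\mathrm E[W_n^2]=\mathrm E[R_{n-1}^2]+\mathrm E[H^2]\Pr(R_{n-1}=0).$$
Let $\nu_n$ be the number of services that begin in the $n$th gap.

If $W_n\ge G_n$, then $W_n=G_n+R_n$, and hence $G_nR_n+R_n^2/2\le W_n^2/2$.

Otherwise, put $z=G_n-W_n$, and let $Q$ be the number of packets waiting at $\alpha_{n-1}+W_n$. Condition on the arrivals and on all service times begun before this instant. In the notation of Lemma 4, we then have $\nu_n=\nu$ and $R_n=(S_\nu-z)^+$. Because $W_nR_n\le(W_n^2+R_n^2)/2$,
$$G_nR_n+\frac{R_n^2}{2}\le\frac{W_n^2}{2}+(z+R_n)R_n=\frac{W_n^2}{2}+S_\nu(S_\nu-z)^+.$$

Combining the two cases and applying Lemma 4 gives
$$\mathrm E[G_nR_n]+\tfrac12\mathrm E[R_n^2]\le\tfrac12\mathrm E[R_{n-1}^2]+\mathrm E[H^2]\bigl(\Pr(R_{n-1}=0)+\mathrm E[\nu_n]\bigr).$$
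Summing over $n=1,\dots,m$ shows that $\sum_{n=1}^m\mathrm E[G_nR_n]$ is at most $\mathrm E[H^2]$ times the mean number of services begun before $\alpha_m$. That number is at most $m$.

Divide by $m$ and let $m\to\infty$. The ergodic theorem, with Fatou's lemma on the left and bounded convergence on the right, gives $\mathrm E[G_0R_0^\pi]\le\mathrm E[H^2]\lambda^\pi/\lambda$ in the stationary system. The theorem follows from (2). ∎

### 2.3 The range of the overhead

We now state the main result.

**Theorem 6.** *In the G/GI/1 queue,*
$$-\lambda(\mathrm E[H])^2\le\Delta\le\lambda\mathrm E[H^2].$$

*Proof.* The upper bound follows from Theorem 5.

For the lower bound, we work under $\mathrm E_0$ with $\alpha_0=0$. The first busy period $[0,T)$ of (D) and (P) consists of packets $0,\dots,N-1$, and all sums below are restricted to it. Let $K^\pi=\sum_{n=1}^NG_nR_n^\pi$, which is the sum of $\kappa(s,h)$ over the services of $\pi$. By (1) and (2), it suffices to show
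$$\mathrm E_0[K^{\mathrm C}]\le\mathrm E_0[K^{\mathrm D}]+(\mathrm E[H])^2\,\mathrm E_0[N].\tag{4}$$

*Step 1: a non-preemptive version of (P).* Let $s_k$ be the time at which (P) begins packet $k$. Let (D′) be the schedule that serves the packets back to back from time 0, without preemption, in increasing order of $s_k$.

The starting time $s'_k$ of packet $k$ in (D′) equals $s_k$ plus the work that remains in (P), at time $s_k$, of packets begun earlier. At most one such packet is unfinished. If there is one, say $j$, then $j$ is dropped and $k$ is kept. In this case we say that $j$ is *suspended* at $s_k$, and we write $e_k\in(0,H_j)$ for its attained service. Thus
$$s'_k=\begin{cases}s_k+H_j-e_k,&\text{if $j$ is suspended at }s_k,\\ s_k,&\text{if no packet is suspended at }s_k.\end{cases}\tag{5}$$

Both (D) and (D′) place services end to end, up to the first $n$ for which the sum of the first $n$ service times is at most $\alpha_n$. By (F), their service intervals have the same conditional distribution given the arrivals. Hence the sum $K'$ of $\kappa(s,h)$ over the services of (D′) satisfies $\mathrm E_0[K']=\mathrm E_0[K^{\mathrm D}]$. This value is finite by (1) and Theorem 5.

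*Step 2: the difference of the two sums.* Let $J\subset[0,T)$ be the set of times at which (P) serves a dropped packet, and let $e(t)$ be the attained service of that packet at time $t$. The set $J$ is exactly the idle time of (C) in $[0,T)$, and $\int_Je(t)\,dt=\sum_{\rm dropped}H_j^2/2$. Therefore (3) gives
$$K^{\mathrm C}-K'=\int_J(B(t)-e(t))\,dt+\sum_{k\ \rm kept}H_kB(s_k)-\sum_{k}H_kB(s'_k).\tag{6}$$

*Step 3: bounding the integral.* Divide $J$ into *pieces*, the maximal intervals in which one dropped packet is served without interruption. Since (C) is busy just after every arrival, each piece lies within one gap. Consequently, $B(t)-e(t)$ is constant on each piece.

The first piece of a dropped packet $j$ contributes at most $H_jB(s_j)$ to the integral. Since $s'_j=s_j$, this is cancelled by the term of $j$ in the last sum of (6).

Every other piece resumes an interrupted service when (C) becomes idle, so each gap contains at most one such piece. Consider one in the $n$th gap. Let $j$ be its packet and $\ell_n\le H_j$ its length. Let $k$ be the kept packet with $s_k\le\alpha_{n-1}<f:=s_k+H_k$. Then $j$ is suspended at $s_k$, and $f$ lies in the $n$th gap, so that $B(f)\le H_k$.

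At most one service of (C) begins inside any gap. For the $n$th gap, let $X_n$ be its length and $\sigma_n$ its starting time, and set $X_n=0$ if there is no such service. The piece under consideration begins at $f+X_n$, and on it
$$B(t)-e(t)=B(f)-e_k+X_n.$$
If $B(f)>e_k$, then $H_k>e_k$ and $B(f)-e_k=B(s_k+H_k-e_k)$. The piece therefore contributes at most
$$\mathbb 1_{\{H_k>e_k\}}\,H_j\,B(s_k+H_k-e_k)+X_n\ell_n.$$
Different resumed pieces have different values of $k$.

Let $\mathcal E_{jk}$ be the event that $j$ is suspended at $s_k<T$ and $H_k>e_k$. Define
$$Z=\sum_{j,k}\mathbb 1_{\mathcal E_{jk}}H_jB(s_k+H_k-e_k),\qquad Z'=\sum_{j,k}\mathbb 1_{\mathcal E_{jk}}H_kB(s_k+H_j-e_k).$$
By (5), $Z'\le\sum_{k\ \rm kept}H_kB(s'_k)$. Moreover, a kept packet has $B(s_k)>0$ only if its service begins inside a gap. Setting $\ell_n=0$ in gaps without a resumed piece, we obtain from (6)
$$K^{\mathrm C}+Z'\le K'+Z+\sum_{n:\,X_n>0}X_n\bigl(B(\sigma_n)+\ell_n\bigr).\tag{7}$$

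*Step 4: interchanging two service times.* On $\mathcal E_{jk}$, both $H_j$ and $H_k$ exceed $e_k$. The evolution of (P) up to the start of packet $k$ does not depend on $H_k$. It depends on $H_j$ only through the inequality $H_j>e_k$, because (C) never serves $j$.

Interchanging $H_j$ and $H_k$ therefore maps $\mathcal E_{jk}$ onto itself and leaves $s_k$ and $e_k$ unchanged. It preserves the probability measure and turns the $(j,k)$ term of $Z$ into that of $Z'$. Hence
$$\mathrm E_0[Z]=\mathrm E_0[Z'].$$
This common value is finite, because (3) gives $Z'\le K'+\int_0^TB(t)\,dt\le K'+\sum_{n=1}^NG_n^2/2$.

*Step 5: the last sum in (7).* Suppose $X_n>0$. Let $w_n$ be the remaining work of the packet suspended at $\sigma_n$, with $w_n=0$ if there is none. Then
$$B(\sigma_n)+\ell_n\le\beta_n:=B(\sigma_n)+\min(w_n,\alpha_n-\sigma_n).$$
System (P) is busy throughout $[\alpha_{n-1},\sigma_n)$ and has at least $w_n$ units of work at $\sigma_n$. Thus $\beta_n$ is at most the busy time of (P) in the $n$th gap, and $\sum_n\beta_n\le T$.

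The variable $\beta_n$ is determined by the arrivals and the service times begun before $\sigma_n$. By (F) and Wald's identity,
$$\mathrm E_0\Bigl[\sum_{n:\,X_n>0}X_n\beta_n\Bigr]=\mathrm E[H]\,\mathrm E_0\Bigl[\sum_{n:\,X_n>0}\beta_n\Bigr]\le\mathrm E[H]\,\mathrm E_0[T]=(\mathrm E[H])^2\mathrm E_0[N].$$
Taking expectations in (7) now yields (4). ∎

**Corollary 7.** *In the G/GI/1 queue with $c=\mathrm{Cv}[H]$,*
$$\frac{\mathrm E[A^{\mathrm C}]}{\mathrm E[A^{\mathrm D}]}\le1+\frac{2\rho}{2+\rho(1+c^2)}<\frac{5+c^2}{3+c^2}\le\frac53.$$

*Proof.* By (3), $K^{\mathrm D}\ge\sum_{n=1}^N(H_{n-1}^2-G_n^2)/2$. Hence (1) and (2) give
$$\mathrm E[A^{\mathrm D}]\ge\mathrm E[H]+\frac{\lambda\mathrm E[H^2]}{2}=\mathrm E[H]\Bigl(1+\frac{\rho(1+c^2)}{2}\Bigr).$$
Theorem 6 gives $\mathrm E[A^{\mathrm C}]\le\mathrm E[A^{\mathrm D}]+\rho\mathrm E[H]$. These two inequalities imply the first bound, which is strictly increasing in $\rho$. ∎

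## 3 Applications to Special Classes of Queues

### 3.1 Queues with a non-negative overhead

The variable $H$ has *increasing mean residual life* (IMRL) if $\mathrm E[H-y\mid H>y]$ is non-decreasing in $y$. It has *decreasing failure rate* (DFR) if $\Pr(H>x+y\mid H>y)$ is non-decreasing in $y$ for every $x\ge0$. Exponential and hyper-exponential distributions have both properties.

Let $Y(y)$ be the time from $y$ to the next renewal in a process that starts at 0 and has inter-renewal times distributed as $H$. Brown [9] proved that $\mathrm E[Y(y)]$ is non-decreasing in $y$ if $H$ is IMRL, and that $Y(y)$ is stochastically non-decreasing in $y$ if $H$ is DFR. These results lead to an extension of the comparisons for exponential service times in [1, 2].

**Theorem 8.** *In the G/GI/1 queue,*

(i) *if $H$ is IMRL, then $\Delta\ge0$;*

(ii) *if $H$ is DFR, then $A^{\mathrm C}\le_{\rm st}A^{\mathrm D}$.*

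*Proof.* Condition on the arrivals. Start both systems empty at $\alpha_{-k}$, and take this instant as the time origin. Let $r^\pi(t)$ be the remaining service time at $t$, let $b^\pi(t)=\Pr(r^\pi(t)>0)$, and let $M^\pi$ be the mean measure of the starting times of services.

Take $f(r)=r$ for (i), and $f(r)=\mathbb 1_{\{r>x\}}$ with $x\ge0$ for (ii). For $y\ge0$, put $g(y)=\mathrm E[f(H-y);H>y]$ and $\varphi(y)=\mathrm E[f(Y(y))]$. Both functions are set to zero for $y<0$.

Let $F$ be the law of $H$ and $U=\sum_{i\ge0}F^{*i}$ its renewal measure. By (F),
$$\mathrm E[f(r^\pi(t))]=(g*M^\pi)(t),\qquad db^\pi=M^\pi-F*M^\pi.$$
The second equation gives $M^\pi=U*db^\pi$. Since $\varphi=g*U$, we obtain
$$\mathrm E[f(r^\pi(t))]=\int_{[0,t]}b^\pi(t-y)\,d\varphi(y).$$
Here $d\varphi\ge0$ by Brown's results, and $b^{\mathrm C}\le b^{\mathrm D}$ by Section 2.1. Thus $r^{\mathrm C}(t)$ is at most $r^{\mathrm D}(t)$ in mean in case (i), and stochastically in case (ii).

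Letting $t\uparrow\alpha_0$ and then $k\to\infty$ transfers the comparison to the stationary variables $R_0^{\mathrm C}$ and $R_0^{\mathrm D}$, conditionally on the arrivals. In case (i), the second limit uses domination by $V_0$. To see that $V_0$ has a finite conditional mean, choose $a\in(\mathrm E[H],\mathrm E[G])$. Then $V_0$ exceeds $\sup_{m\ge0}\sum_{i=1}^m(H_{-i}-a)$ by at most a finite function of the arrivals, and this supremum is integrable because $\mathrm E[H^2]<\infty$ [10, Chapter X]. Lemma 3 completes the proof. ∎

### 3.2 Queues approaching the bounds

Example 1 uses a carefully arranged arrival pattern. The next theorem shows that independence of the interarrival times does not improve the bounds. In particular, no continuous function of $\lambda$, $\mathrm E[H]$, and $\mathrm E[H^2]$ can sharpen either side of Theorem 6 at any point.

**Theorem 9.** *Let $\rho\in(0,1)$ and $c\ge0$. Each of the following holds along some sequence of GI/GI/1 queues with $\mathrm E[H]=1$ and $\mathrm{Cv}[H]\to c$:*

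(i) $\lambda\to\rho$ *and* $\Delta\to-\rho$;

(ii) $\lambda\to\rho$ *and* $\Delta\to\rho(1+c^2)$;

(iii) $\lambda\to1$ *and* $\mathrm E[A^{\mathrm C}]/\mathrm E[A^{\mathrm D}]\to(5+c^2)/(3+c^2)$.

*For $c=0$, all three sequences can consist of GI/D/1 queues.*

Discarding can also be harmful when the sensor samples at constant intervals.

**Theorem 10.** *The supremum of $\mathrm E[A^{\mathrm C}]/\mathrm E[A^{\mathrm D}]$ over stable D/GI/1 queues is at least $4/3$.*

Theorems 9 and 10 are proved in Appendices B and C, respectively. Thus the ordering that [1] establishes for the M/GI/1 and GI/M/1 queues can fail when either exponential distribution is replaced by a deterministic one.

## 4 Conclusion

We determined the extreme values of the logging overhead in stable non-preemptive LCFS queues with i.i.d. service times, in terms of the arrival rate and the first two moments of the service time. Serving every packet increases the mean AoI by at most $\lambda\mathrm E[H^2]$. It can also decrease the mean AoI, by at most $\lambda(\mathrm E[H])^2$, and the largest factor by which discarding can be worse is $5/3$. Renewal arrivals approach each of these bounds. For periodic sampling, we showed that the worst factor lies between $4/3$ and $5/3$. Its exact value is left open.

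## Appendix A: Proof of Lemma 4

The case $Q=0$ is trivial, so let $Q\ge1$. We have $\nu>k$ if and only if $k<Q$ and $S_k<z$. Summing the increments of $S_k(S_k-z)$ gives
$$\mathrm E[S_\nu(S_\nu-z)]=\mathrm E[H^2]\,\mathrm E[\nu]+\mathrm E[H]\sum_{k=0}^{Q-1}\mathrm E[2S_k-z;\,S_k<z].\tag{8}$$

Let $a_k=\mathrm E[(z-S_k)^+]$. By exchangeability, for $k\ge1$,
$$\mathrm E[S_k;S_k<z]=k\,\mathrm E[S_k-S_{k-1};S_k<z]\le k(a_{k-1}-a_k).$$
The $k$th term of the sum in (8) is therefore at most $ka_{k-1}-(k+1)a_k$, and the term $k=0$ equals $-a_0$. Hence the sum is at most $-Qa_{Q-1}$.

Exchangeability also gives
$$\mathrm E[S_Q(z-S_Q)^+]=Q\,\mathrm E[(S_Q-S_{Q-1})(z-S_Q)^+]\le Q\,\mathrm E[H]\,a_{Q-1}.$$
The lemma follows because $S_\nu(S_\nu-z)^+=S_\nu(S_\nu-z)+S_Q(z-S_Q)^+$. ∎

## Appendix B: Proof of Theorem 9

We write $\langle x\rangle$ for the fractional part of $x$. Time is rescaled at the end of each construction so that $\mathrm E[H]=1$.

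### B.1 Two families of queues

Fix $p\in(0,1]$ and small $\varepsilon,t>0$. Let $H=1$ with probability $p$, and $H=t^3$ otherwise. Put $L=\lceil p(1/\rho-1)\varepsilon^{-3}\rceil$. The gaps are i.i.d. and of four types:

| Type | Probability | Length in family $(-)$ | Length in family $(+)$ |
|---|---|---|---|
| short | $1-p+\varepsilon$ | $t^2$ | $t^3$ |
| unit | $p-\varepsilon-\varepsilon^2-\varepsilon^3$ | $1$ | $1-t^2$ |
| middle | $\varepsilon^2$ | $3-t$ | $3+t$ |
| long | $\varepsilon^3$ | $L$ | $L$ |

In family $(-)$ we take $p=1$. We let $t\to0$ first and then $\varepsilon\to0$, and $o(1)$ refers to this iterated limit. Then $\mathrm E[H]\to p$, $\lambda\to\rho/p$, and $(\mathrm{Cv}[H])^2\to1/p-1$. The values obtained by setting $t=0$ are called *nominal*.

For fixed $\varepsilon$, couple the queues for different $t$ by using the same types. For small $t_0$ and $t\le t_0$, the increments $H_{n-1}-G_n$ are at most their nominal values plus $2t_0$, and these upper bounds have negative mean. Hence the number of packets since the start of the current busy period is bounded by a finite random variable that does not depend on $t$. The $O(\cdot)$ terms below have random constants depending on this variable. Since $0\le R^\pi_0<1$ and $G_0\le L$, bounded convergence applies as $t\to0$.

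If a service begins at $\alpha_j$ and the server is never idle on $[\alpha_j,\alpha_0]$, then $R_0^\pi+\alpha_0-\alpha_j$ is a sum of service times. Therefore
$$R^\pi_0\equiv-(G_{j+1}+\dots+G_0)+O(t^3)\pmod 1.\tag{9}$$

Put $m=\lceil\varepsilon^{-5/2}\rceil$, and let $\mathcal G$ be the event that all of the following hold:

- none of the gaps $-2m,\dots,-1$ is long;
- at least one of the gaps $-m,\dots,-1$ is a middle gap;
- the nominal sum $\sum_{n=-2m}^k(H_{n-1}-G_n)$ exceeds 2 for every $k=-m-1,\dots,-1$.

The first two conditions have probability tending to 1, since $m\varepsilon^3\to0$ and $m\varepsilon^2\to\infty$. Given the first condition, the nominal increments have mean $\varepsilon(1+o(1))$ and bounded variance. Since $m\varepsilon/\sqrt m\to\infty$, Kolmogorov's inequality gives $\Pr(\mathcal G)\to1$. The event $\mathcal G$ is independent of $G_0$.

On $\mathcal G$, for small $t$, we have $V_k>1$ for $k=-m-1,\dots,-1$. Thus, if $V_0>0$, the current busy period contains $I\ge1$ middle gaps, and (9) gives
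$$R_0^{\mathrm D}=It+O(t^2)\ \text{ in }(-),\qquad R_0^{\mathrm D}=1-It+O(t^2)\ \text{ in }(+).\tag{10}$$

### B.2 Proof of (ii)

Take family $(+)$ with $p=1/(1+c^2)$. If $\mathcal G$ occurs and $G_0$ is a unit gap, then $V_0>0$. Hence (10) yields $\mathrm E[G_0R_0^{\mathrm D}]\ge p-o(1)$.

System (C) holds at most two units of work, so $R_n^{\mathrm C}=0$ after every middle or long gap. Suppose that $G_0$ is a unit gap and $R_0^{\mathrm C}>0$. Apply (9) with the last $j<0$ such that $R_j^{\mathrm C}=0$. The gaps involved are short or unit gaps, and $I'\ge1$ of them are unit gaps. It follows that $R_0^{\mathrm C}=I't^2+O(t^3)$. Short gaps contribute at most $t^3$ to $G_0R_0^{\mathrm C}$, so $\mathrm E[G_0R_0^{\mathrm C}]\to0$.

By (2), $\Delta\ge\rho-o(1)$, and Theorem 6 then gives $\Delta\to\rho$. After rescaling time, the limit is $\rho/p=\rho(1+c^2)$.

### B.3 Proof of (i) and (iii) for $c=0$

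Take family $(-)$. Since $H\equiv1$,
$$V_n=(V_{n-1}+1-G_n)^+,\qquad R_n^{\mathrm D}=\langle V_n\rangle,\qquad R_n^{\mathrm C}=\langle(R_{n-1}^{\mathrm C}+1-G_n)^+\rangle.\tag{11}$$
By (10) and the independence of $\mathcal G$ and $G_0$, both $\mathrm E[R_0^{\mathrm D}]$ and $\mathrm E[G_0R_0^{\mathrm D}]$ are $o(1)$.

Under (C), a middle or long gap resets $R_n^{\mathrm C}$ to 0, and a unit gap leaves it unchanged. After $k\ge1$ short gaps since the last reset, it equals $1-kt^2$ for small $t$. The probability of at least one short gap since the last reset is $\varepsilon/(\varepsilon+\varepsilon^2+\varepsilon^3)\to1$. Hence both $\mathrm E[R_0^{\mathrm C}]$ and $\mathrm E[G_0R_0^{\mathrm C}]$ are at least $1-o(1)$. Together with (2) and Theorem 6, this proves (i).

For (iii), modify the interarrival distribution so that each gap equals 1 with probability $1-\delta$ and has the previous distribution otherwise. Gaps of length 1 do not move the chains in (11), so their stationary distributions are unchanged. Let $\delta\to0$ with $\varepsilon$ and $t$ fixed. Then $\lambda\to1$, and (2) gives
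$$\mathrm E[A^\pi]\to\tfrac32+\mathrm E[R_0^\pi].$$
Letting $t\to0$ and $\varepsilon\to0$ gives the limits $5/2$ for (C) and $3/2$ for (D).

In both constructions, a packet can be dropped only if the following gap is short. Hence $\lambda-\lambda^{\mathrm C}\le\lambda\varepsilon$.

### B.4 Proof of (i) and (iii) for $c>0$

Fix one of the queues in B.3. Replace each service time independently by $M$ with probability $c^2/M^2$. As $M\to\infty$, we have $\mathrm E[H]\to1$ and $\mathrm{Cv}[H]\to c$. We show that
$$\mathrm E[A^\pi]\ \text{ tends to its original value plus }\ \lambda^\pi c^2/2,\tag{12}$$
where $\lambda^\pi$ refers to the original queue.

Let $\zeta_n\ge0$ be the increase in $H_n$, so that $\mathrm E[\zeta_n]\to0$. Fix $\theta>0$ with $1+\theta<\mathrm E[G]$. For each fixed $n$, the maximal ergodic inequality gives
$$\sum_{i=1}^k\zeta_{n-i}\le\theta k\quad\text{for all }k\ge1$$
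with probability at least $1-\mathrm E[\zeta_0]/\theta$.

On this event, the supremum in $V_n=\sup_{k\ge0}\sum_{i=1}^k(H_{n-i}-G_{n-i+1})$ is attained, in both queues, within a finite random range of $k$ that does not depend on $M$. The probability of a replacement in that range tends to 0. Thus $V_n$ is unchanged with probability tending to 1. The same is then true of the whole busy period containing packet 0.

By (1), $\mathrm E[G_0R_0^\pi]$ is the mean of $\kappa(s,h)$ for the service of packet 0, taken to be zero if that packet is dropped. The gaps are bounded, so (3) shows that $\kappa(s,1)$ is bounded and that $\kappa(s,M)=M^2/2+O(M)$ uniformly in $s$.

The contribution of unit services therefore converges to its original value. Whether packet 0 is served is independent of $H_0$, so services of length $M$ contribute $(\lambda^\pi/\lambda)c^2/2$ in the limit. This proves (12).

Since $\lambda-\lambda^{\mathrm C}\to0$ in B.3, the limit of $\Delta$ in (i) is unaffected. In (iii), the two means tend to $(5+c^2)/2$ and $(3+c^2)/2$. A diagonal choice of the parameters completes the proof. ∎

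## Appendix C: Proof of Theorem 10

Let $G\equiv1$. Let $H$ equal $t^3$, $2-t^2$, and $1+t$ with probabilities $\varepsilon$, $\varepsilon-\varepsilon^2$, and $\varepsilon^2$, respectively, and let $H=1$ otherwise. Then $\mathrm E[H]=1-\varepsilon^2+O(t)$. We again let $t\to0$ and then $\varepsilon\to0$.

We have $\kappa(s,1)=B(s)$, and $\kappa(s,h)\le4$ for $h\le2$. Only a service longer than 1 can cause a packet to be dropped, and it causes at most one drop. Hence (2) gives
$$\mathrm E[A^\pi]=\tfrac32+\mathrm E[u^\pi]+O(\varepsilon),$$
where $u^\pi$ is the stationary value of $B(s)$ at the start of a service.

Under (D), the starting times have the same law as under first-come first-served service, by (F). Thus $u^{\mathrm D}$ is distributed as $\langle V_0\rangle$. As $t\to0$, $V_n$ converges to a reflected simple random walk whose stationary distribution is geometric with ratio $1-\varepsilon$. This walk exceeds $\varepsilon^{-7/8}$ with probability tending to 1.

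Over $m=\lceil\varepsilon^{-5/2}\rceil$ steps, the drift of the walk is of order $\varepsilon^{-1/2}$ and its standard deviation is of order $\varepsilon^{-3/4}$. By Kolmogorov's inequality, with probability $1-o(1)$ the last $m$ steps all belong to the current busy period. With probability $1-o(1)$, they also include a service of length $1+t$. On these events, $\langle V_0\rangle=It+O(t^2)$ with $I\ge1$, as in Appendix B. Hence $\mathrm E[u^{\mathrm D}]=o(1)$.

Under (C), successive values of $B(s)$ follow the Markov chain $u\mapsto\langle(u+H-1)^+\rangle$, which regenerates after two consecutive services of length $t^3$. A service of length 1 leaves $u$ unchanged, and a service of length $t^3$ leaves $u<t^3$. If such a service is followed, apart from unit services, by $k\ge1$ services of length $2-t^2$, then $u=1-kt^2+O(t^3)$. The most recent services form such a pattern with probability
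$$\sum_{k\ge1}\frac12\Bigl(\frac{1-\varepsilon}{2}\Bigr)^k\to\frac12.$$
Thus $\mathrm E[u^{\mathrm C}]\ge1/2-o(1)$, and $\mathrm E[A^{\mathrm C}]/\mathrm E[A^{\mathrm D}]\ge4/3-o(1)$. ∎
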